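# The Size of Dual Certificates for Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual solution of the Nemhauser–Wolsey linear program is a distribution over sets, and it certifies an upper bound on the maximum of a monotone submodular function. We ask how many sets it needs. Under a cardinality constraint, a single set certifies the optimal factor $1-1/e$. Under a matroid constraint, we prove that the best factor certified by $m$ sets is $1-1/e-\Theta(1/\log m)$, and that the same holds for $m$ chains of sets. Thus $2^{\Theta(1/\varepsilon)}$ sets are necessary and sufficient for $1-1/e-\varepsilon$, and no primal-dual algorithm that keeps its dual on a chain can be optimal for matroids.

We also show that every dual solution on $n$ elements can be replaced by one with $O(\varepsilon^{-2}\log(n/\varepsilon))$ sets, losing a factor $1+\varepsilon$ under all constraints at once. This is tight when $\varepsilon\ge n^{-1/7}$. For coverage functions, $O(\varepsilon^{-3})$ sets suffice regardless of $n$.

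## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is monotone and submodular if its marginals $f_S(j):=f(S+j)-f(S)$ are non-negative and do not increase as $S$ grows. In the matroid-MSM problem, we are given such a function and a matroid of rank $k$ on $V$, and we seek a base of the largest value, denoted $\mathsf{opt}$. The special case of a cardinality constraint is called $k$-MSM. The greedy algorithm gives a $(1-1/e)$-approximation for $k$-MSM [NWF78], and continuous greedy does so for matroid-MSM [CCPV11]. Polynomially many queries cannot do better [NW78].

To know how good a solution is on a particular instance, one needs an upper bound on $\mathsf{opt}$. Chakrabarty and Cote [CC23] proposed taking it from the dual of a linear program of Nemhauser and Wolsey [NW81]. A dual solution is a distribution $\tau$ over subsets of $V$, and its value is

$$
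\mathsf{dual}(\tau)=\mathop{\mathbf E}_{S\sim\tau}[f(S)]+\max_{B\text{ a base}}\ \sum_{j\in B}\ \mathop{\mathbf E}_{S\sim\tau}[f_S(j)]\ \ge\ \mathsf{opt}. \tag{1}
$$

We say that $\tau$ *certifies the factor* $\rho$ if $\mathsf{opt}\ge\rho\cdot\mathsf{dual}(\tau)$. If its support has $m$ sets, anyone can evaluate (1) exactly with $m(n+1)$ queries.

The duals in [CC23] differ greatly in size. For $k$-MSM, their primal-dual algorithm certifies $1-1/e$ with a distribution on the *chain* of its partial solutions. Their analysis of greedy shows that even one set is enough. For matroid-MSM, they certify $1/2$ with one set, but reach $1-1/e$ only through a product distribution of exponential support. They leave the design of an optimal primal-dual algorithm for matroids open. This leads to our question: *how many sets does a dual certificate need, and can they be arranged in a chain?*

Our main result is that for matroids the best factor certified by $m$ sets, and also by $m$ chains of any length, is

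$$
1-\frac1e-\Theta\Big(\frac1{\log m}\Big).
$$

The new half is the impossibility (Theorem 1), which holds already for partition matroids. The matching duals (Theorem 2) can be read off the local search analysis of Buchbinder and Feldman [BF24]. In particular, one chain falls short of $1-1/e$ by an absolute constant. Any extension of the algorithm of [CC23] that keeps its dual on a chain is therefore suboptimal, even with unlimited time and with dependent sets allowed in the chain.

The hard instances have a ground set of size doubly exponential in $1/\varepsilon$, and for small $\varepsilon$ their objective is not a coverage function. Section 3 shows that both features are unavoidable. Every dual solution can be replaced, at the loss of a factor $1+\varepsilon$, by one with $O(\varepsilon^{-2}\log(n/\varepsilon))$ sets (Theorem 3), and this rate is optimal (Theorem 4). For coverage functions, $\lceil 2/\varepsilon^3\rceil$ sets suffice (Theorem 5). So although coverage functions are as hard to approximate as general ones [Fei98], their certificates need exponentially fewer sets.

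Technically, the lower bound rests on a perturbation that raises marginals on unbalanced sets, vanishes on every base, and has side effects that cancel in the dual objective. The sparsification rests on an inequality (Lemma 4) which says that unusually large marginals can be removed cheaply by enlarging the sampled sets.

### 1.1 Related Works and Future Directions

Calinescu, Chekuri, Pál and Vondrák [CCPV07] proved that the Nemhauser–Wolsey LP has integrality gap $1-1/e$ for matroids, so duals of unrestricted support certify this factor. Other instance-wise upper bounds are due to Balkanski, Qian and Singer [BQS21] for a cardinality constraint and to Zhang, Tang and Tang [ZTT26] for a knapsack constraint.

Building on Filmus and Ward [FW14], Buchbinder and Feldman [BF24] gave a deterministic $(1-1/e-\varepsilon)$-approximation for matroid-MSM. Terao [Ter26] reduced its value-query complexity to $\tilde O(n\cdot 2^{O(1/\varepsilon)})$. Both algorithms use a potential that sums $f$ over $2^{O(1/\varepsilon)}$ sets. Our lower bound shows that this many sets are needed for a dual certificate even to exist. We know of no earlier lower bound on the support of these duals.

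Defining a hard submodular function by perturbing a smooth one is a familiar step in symmetry gap arguments [Von13], and we use the standard softmax smoothing of a maximum [Nes05].

Theorem 3 resembles the existence of sparse near-optimal strategies in zero-sum games [Alt94, LY94]. Those results have additive error and need bounded payoffs, whereas ours is multiplicative with no boundedness assumption. Theorem 4 adapts the random-matrix lower bound for such strategies (see Klein and Young [KY15]). Sparsifiers for sums of submodular functions [RY22, BCC+26] reweight the given summands to obtain a two-sided approximation, which can require $n$ terms. We obtain a logarithmic bound by changing the sets and asking for only one side.

We do not determine the constant in $\Theta(1/\log m)$. In particular, we do not know whether one set, or one chain, always certifies more than $1/2$. Our lower bounds concern the dual (1), and it would be interesting to know whether other kinds of certificates can be smaller.

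### 1.2 Technical Preliminaries

Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$. We write $f_S(T):=f(S\cup T)-f(S)$ and $a_+:=\max(a,0)$. As in [CC23], a distribution $\tau$ has parameters

$$
\gamma:=\mathop{\mathbf E}_{S\sim\tau}[f(S)],\qquad \beta_j:=\mathop{\mathbf E}_{S\sim\tau}[f_S(j)],\qquad \beta(T):=\sum_{j\in T}\beta_j .
$$

**Claim 1.** For every fixed $T\subseteq V$, we have $\mathbf E_{S\sim\tau}[f_S(T)]\le\beta(T)$ and $f(T)\le\gamma+\beta(T)$.

*Proof.* Take expectations in $f_S(T)\le\sum_{j\in T}f_S(j)$ and in $f(T)\le f(S)+f_S(T)$. ∎

This gives the inequality in (1). The dual LP of [CC23] also has variables for the rank constraints. Optimizing them for a fixed $\tau$ yields the maximum over bases in (1), by Edmonds' description of the matroid polytope [Edm70]. Thus the LP value is $\mathsf{lp}=\min_\tau\mathsf{dual}(\tau)$.

Restricting the support of $\tau$ to a family of sets is dual to keeping only the primal constraints indexed by that family. Our results therefore also count the constraints needed to approximate this LP.

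## 2 Small Duals under a Matroid Constraint

We begin with the idea behind the hard instance. Take a partition matroid with $k$ large parts, each of capacity one, and let $f(S)=1-e^{-t}$, where $t=|S|/k$. Every base has value $1-1/e$ and every dual has value about $1$.

Now slow the growth of $f$ slightly for $t\in[1/4,3/4]$. This lowers $\mathsf{opt}$, but it also turns the sets in this window into better duals. To compensate, we use the fact that all sets of one chain in the window miss a common quarter of the parts. For every list of $m$ quarters, we create elements that earn a bonus when the current set misses a quarter on the list. The maximum in (1) finds the elements whose list fits the given chains. A base meets all parts equally, so it earns no bonus.

Testing $m$ conditions smoothly costs a factor $\log m$ in the second derivatives. Submodularity therefore permits a bonus of order $1/\log m$.

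### 2.1 The Instance

Fix $m\ge1$ and put $L:=1+\ln m$. Let $k$ be a positive multiple of $4$. All constants in this section, including those hidden by $O(\cdot)$, are independent of $m$ and $k$.

**The Matroid.** A *type* is a tuple $\theta=(U_1,\dots,U_m)$ of subsets of $[k]$, each of size $k/4$. Let $\mathcal T$ be the set of types, and let $V:=[k]\times\mathcal T\times[k]$. The element $j=(i,\theta,r)$ lies in part $V_i$ and has type $\theta(j)=\theta$. So each part holds $k$ copies of each type. A base consists of one element from each part.

**The Bonus.** For $p\in\mathbb R^k$ and $U\subseteq[k]$ of size $k/4$, let

$$
y_U(p):=\frac1k\sum_{i\in[k]}p_i-\frac4k\sum_{i\in U}p_i .
$$

This is the amount by which the average of $p$ on $U$ falls below its overall average. Fix a $C^2$ function $\Lambda:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. For $\theta=(U_1,\dots,U_m)$, define

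$$
\sigma_\theta(p):=\frac1{8L}\ln\sum_{a=1}^m e^{8L\,y_{U_a}(p)},\qquad \psi_\theta(p):=\Lambda(\sigma_\theta(p)).
$$

**Lemma 1.** Every $\psi_\theta$ has the following properties.

- (a) $\psi_\theta(p+s\mathbf 1)=\psi_\theta(p)$ for all $s\in\mathbb R$, and $\psi_\theta(\mathbf 1)=0$.
- (b) If $p$ has average at least $1/4$ and vanishes on some $U_a$, then $\psi_\theta(p)=1$.
- (c) $|\partial_i\psi_\theta|=O(1/k)$ and $|\partial_i\partial_{i'}\psi_\theta|=O(L/k^2)$ everywhere, for all $i,i'\in[k]$, including $i=i'$.

*Proof.* Each $y_U$ is unchanged by adding $s\mathbf 1$, and $\sigma_\theta(\mathbf 1)=(\ln m)/(8L)\le1/8$. This gives (a). In case (b), we have $\sigma_\theta(p)\ge y_{U_a}(p)\ge1/4$.

For (c), let $\xi_i$ be the coefficient of $p_i$ in $y_{U_a}$, where $a$ is random with probability proportional to $e^{8Ly_{U_a}(p)}$. Then $|\xi_i|\le3/k$, and differentiation gives

$$
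\partial_i\sigma_\theta=\mathbf E[\xi_i],\qquad \partial_i\partial_{i'}\sigma_\theta=8L\cdot\mathrm{Cov}(\xi_i,\xi_{i'}).
$$

These are at most $3/k$ and $72L/k^2$ in absolute value. Since $\Lambda'$ and $\Lambda''$ are bounded, the chain rule gives (c). ∎

**The Base Curve and the Slowdown.** We bend $1-e^{-t}$ so that it exceeds $1$ before $t=4$. For $t\in[0,4]$, put $w:=(t-1)_+\in[0,3]$ and

$$
\varphi(t):=1-e^{-t}\Big(1-\frac{w^3}8\Big).
$$

This function is $C^2$, with $\varphi(0)=0$ and $\varphi(1)=1-1/e$. Its derivatives are

$$
\varphi'(t)=e^{-t}\Big(1+\frac{w^2(3-w)}8\Big),\qquad \varphi''(t)=-e^{-t}\Big(1-\frac{w^3-6w^2+6w}8\Big).
$$

Since $w^3-6w^2+6w\le2$ on $[0,3]$, on $[0,4]$ we have

$$
\varphi'\ge e^{-4},\qquad \varphi''\le-\tfrac34e^{-4},\qquad \varphi+\varphi'=1+\tfrac38w^2e^{-t}\ge1,\qquad \varphi(3.5)>1. \tag{2}
$$

The slowdown is the $C^2$ function $\omega$ with $\omega(0)=0$ whose derivative is $\cos^2(2\pi t)$ on $[1/4,3/4]$ and $0$ elsewhere. Note that $\omega(1)=1/4$.

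**The Function.** For $z\in\mathbb R^V_{\ge0}$, define the profile $p=p(z)\in\mathbb R^k$, the size $t=t(z)$ and the total bonus $u=u(z)$ by

$$
p_i:=\sum_{j\in V_i}z_j,\qquad t:=\frac1k\sum_{j\in V}z_j,\qquad u:=\frac1k\sum_{j\in V}z_j\,\psi_{\theta(j)}(p).
$$

Let $\delta:=c_0/L$, where $c_0\in(0,1]$ is a constant chosen in Lemma 2. On the region $Z:=\{z\ge0:t(z)\le4\}$, put

$$
G(z):=\varphi(t)+\delta e^{-t}\big(u-\omega(t)\big).
$$

Finally, let $f(S):=\min\{1,G(\mathbf 1_S)\}$ if $|S|\le4k$, and $f(S):=1$ otherwise.

### 2.2 Analysis

**Lemma 2.** There are constants $c_0,C>0$ such that, on $Z$ and for all $j,j'\in V$,

$$
0\le\partial_jG\le\frac Ck,\qquad -\frac C{k^2}\le\partial_j\partial_{j'}G\le0,\qquad G\ge1\ \text{ whenever } t\ge3.5. \tag{3}
$$

With this $c_0$, the function $f$ is monotone and submodular, and $f(\emptyset)=0$.

*Proof.* For $j\in V_i$ and $j'\in V_{i'}$, possibly equal,

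$$
\partial_ju=\frac1k\psi_{\theta(j)}+\frac1k\sum_{l\in V}z_l\,\partial_i\psi_{\theta(l)},
$$

$$
\partial_j\partial_{j'}u=\frac1k\big(\partial_{i'}\psi_{\theta(j)}+\partial_i\psi_{\theta(j')}\big)+\frac1k\sum_{l\in V}z_l\,\partial_i\partial_{i'}\psi_{\theta(l)} .
$$

On $Z$ we have $0\le u\le t\le4$. By Lemma 1(c), the two expressions are $O(1/k)$ and $O(L/k^2)$ in absolute value. Also $\partial_jt=1/k$, and $\omega,\omega',\omega''$ are bounded. Hence

$$
G=\varphi(t)\pm O(\delta),\qquad \partial_jG=\frac{\varphi'(t)\pm O(\delta)}k,\qquad \partial_j\partial_{j'}G=\frac{\varphi''(t)\pm O(\delta L)}{k^2}.
$$

Since $\delta\le\delta L=c_0$, the bounds (3) follow from (2) when $c_0$ is small enough.

Clearly $f(\emptyset)=0$. By (3), $f$ is monotone and equals $1$ on all sets of size at least $3.5k$. For submodularity, take distinct $j,j'\notin S$. We need

$$
f(S+j)+f(S+j')\ge f(S)+f(S+j+j').
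$$

If either term on the left equals $1$, this follows from monotonicity and $f\le1$. Otherwise all four sets have size at most $4k$, and $f$ agrees with $G$ on the left. The inequality holds for $G$ because $\partial_j\partial_{j'}G\le0$, and $f\le G$ on the right. ∎

The next lemma contains the cancellation. Adding an element changes the bonuses of the elements already in $S$, and these may have arbitrary types. But the dual objective adds marginals over all the parts, and to first order these changes sum to zero by Lemma 1(a).

**Lemma 3.** Let $S\subseteq V$ have profile $p=p(\mathbf 1_S)$ and size $t=|S|/k$. If the type $\theta$ satisfies $\psi_\theta(p)\ge\omega'(t)$, then

$$
f(S)+\frac1k\sum_{j:\,\theta(j)=\theta}f_S(j)\ \ge\ 1-\frac{5C}k .
$$

*Proof.* We may assume $f(S)<1-C/k$. Then $|S|<3.5k$ and $f(S)=G(z)$, where $z:=\mathbf 1_S$.

For $j\notin S$, the first bound in (3) gives $G(\mathbf 1_{S+j})<1$. The second then gives $f_S(j)\ge\partial_jG(z)-C/k^2$. For the fewer than $4k$ elements $j\in S$, we have $f_S(j)=0\ge\partial_jG(z)-C/k$.

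Let $v$ be the vector with entry $1/k$ on each of the $k^2$ elements of type $\theta$, and $0$ elsewhere. Summing the bounds above,

$$
f(S)+\frac1k\sum_{j:\,\theta(j)=\theta}f_S(j)\ \ge\ G(z)+v\cdot\nabla G(z)-\frac{5C}k .
$$

Moving from $z$ to $z+sv$ adds $s$ to $t$ and $s\mathbf 1$ to $p$. By Lemma 1(a), no bonus function changes its value, so $u$ increases by exactly $s\psi_\theta(p)$. Therefore

$$
G(z+sv)=\varphi(t+s)+\delta e^{-t-s}\big(u+s\psi_\theta(p)-\omega(t+s)\big).
$$

Add the value and the derivative at $s=0$. The terms containing $u-\omega(t)$ cancel, and we get

$$
G(z)+v\cdot\nabla G(z)=\varphi(t)+\varphi'(t)+\delta e^{-t}\big(\psi_\theta(p)-\omega'(t)\big).
$$

This is at least $1$ by (2) and the hypothesis. ∎

> **Theorem 1.** There are constants $c,K>0$ with the following property. For every $m\ge1$ and every multiple $k$ of $4$ with $k\ge K(1+\ln m)$, there is a matroid-MSM instance on a partition matroid of rank $k$, with at most $k^22^{km}$ elements, in which every $\tau$ supported on a union of $m$ chains satisfies
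>
> $$\mathsf{opt}\le\Big(1-\frac1e-\frac c{1+\ln m}\Big)\cdot\mathsf{dual}(\tau).$$

*Proof.* Use the instance above. Put $\eta:=\delta/(8e)$, and take $K:=40eC/c_0$, so that $5C/k\le\eta$.

Every base has $p=\mathbf 1$ and $t=1$, and hence $u=0$ by Lemma 1(a). So all bases have the same value,

$$
\mathsf{opt}=\varphi(1)-\delta e^{-1}\omega(1)=1-\frac1e-2\eta .
$$

Let $\tau$ be supported on chains $\mathcal C_1,\dots,\mathcal C_m$. The sets of $\mathcal C_a$ of size at most $3k/4$ are nested, so together they meet at most $3k/4$ parts. Let $U_a$ index $k/4$ parts that they all miss, and let $\theta:=(U_1,\dots,U_m)$.

Every $S$ in the support satisfies the hypothesis of Lemma 3 with this $\theta$. Indeed, if $t\in[1/4,3/4]$ then $\psi_\theta(p)=1$ by Lemma 1(b), and otherwise $\omega'(t)=0$.

The elements of type $\theta$ split into $k$ bases $B_r:=\{(i,\theta,r):i\in[k]\}$. Averaging Lemma 3 over $S\sim\tau$ gives

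$$
\mathsf{dual}(\tau)\ \ge\ \gamma+\frac1k\sum_{r=1}^k\beta(B_r)\ \ge\ 1-\eta .
$$

Since $1-1/e-2\eta\le(1-1/e-\eta)(1-\eta)$, the theorem holds with $c:=c_0/(8e)$. ∎

### 2.3 A Dual-Fitting Analysis of Non-Oblivious Local Search

We now show that Theorem 1 is tight up to the constant $c$. The potential, the coefficients and the exchange argument below are those of Buchbinder and Feldman [BF24, Section 3.1]. We only observe that their argument applies to every base $B$, and so bounds the value of a dual.

> **Theorem 2** (implicit in [BF24]). For every matroid-MSM instance and every integer $\ell\ge1$, there are a base $A$ and a distribution $\tau$ on at most $2^\ell-1$ subsets of $A$ such that
>
> $$f(A)\ge\big(1-(1+1/\ell)^{-\ell}\big)\cdot\mathsf{dual}(\tau).$$

*Proof.* Consider bases $A$ whose elements are colored with colors from $[\ell]$. For $J\subseteq[\ell]$, let $A_J$ be the set of elements with a color in $J$. Let $a_r:=(1+1/\ell)^{r-1}/\binom{\ell-1}{r-1}$. Choose a colored base maximizing $\sum_Ja_{|J|}f(A_J)$, where sums over $J$ range over the non-empty subsets of $[\ell]$.

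Let $B$ be any base. By Brualdi's theorem [Bru69], there is a bijection $h:A\to B$ that fixes $A\cap B$ and makes every $A-j+h(j)$ a base. Replacing $j$ by $h(j)$, colored $i$, does not increase the potential. Since $f_{A_J-j}(h(j))\ge f_{A_J}(h(j))$, we get

$$
\sum_{J\ni i}a_{|J|}\,f_{A_J}(h(j))\le\sum_Ja_{|J|}\big(f(A_J)-f(A_J-j)\big).
$$

Average over $i\in[\ell]$ and sum over $j\in A$. By submodularity, the losses from deleting the elements of one color individually add up to at most the loss from deleting them together. Hence

$$
\sum_J\frac{|J|}\ell a_{|J|}\sum_{j\in B}f_{A_J}(j)\le\sum_Ja_{|J|}\sum_{i\in J}\big(f(A_J)-f(A_{J-i})\big).
$$

Add $\sum_J\frac{|J|}\ell a_{|J|}f(A_J)$ to both sides. For $|J|=r$ with $1\le r<\ell$, the coefficient of $f(A_J)$ on the right becomes $r(1+1/\ell)a_r-(\ell-r)a_{r+1}=0$. Only $J=[\ell]$ remains, and so

$$
\sum_J\frac{|J|}\ell a_{|J|}\Big(f(A_J)+\sum_{j\in B}f_{A_J}(j)\Big)\le\ell(1+1/\ell)^\ell f(A).
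$$

The weights on the left do not depend on $B$, and they sum to $\sum_{r=1}^\ell(1+1/\ell)^{r-1}=\ell\big((1+1/\ell)^\ell-1\big)$. Normalizing them gives $\tau$. ∎

**Corollary 1.** In the worst case over matroid-MSM instances:

1. The best factor certified by $m$ sets, or by $m$ chains, is $1-1/e-\Theta(1/(1+\ln m))$.
2. As $\varepsilon\to0$, the number of sets, or of chains, needed to certify $1-1/e-\varepsilon$ is $2^{\Theta(1/\varepsilon)}$.
3. As $k\to\infty$, the number of sets, or of chains, needed to certify exactly $1-1/e$ in rank at most $k$ is $2^{\Theta(k)}$.

*Proof.* A single set is a chain, so all the lower bounds follow from Theorem 1. For the upper bounds in the first two items, use Theorem 2 with $\ell=\lfloor\log_2(m+1)\rfloor$, and note that $(1+1/\ell)^{-\ell}\le(1+1/\ell)/e$.

For the third item, let $\ell\to\infty$. Some base $A$ occurs for infinitely many $\ell$. A limit point of the corresponding distributions on its at most $2^k$ subsets certifies $1-1/e$. ∎

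## 3 Sparsifying a Dual Solution

We turn from worst-case factors to individual duals, which may certify much more than $1-1/e$. Fix $\varepsilon\in(0,1]$ and a distribution $\tau$ with parameters $\gamma,\beta$. Call a distribution $\tau'$ an *$\varepsilon$-replacement* for $\tau$ if its parameters satisfy

$$
\gamma'\le(1+\varepsilon)\gamma\qquad\text{and}\qquad\beta'_j\le(1+\varepsilon)\beta_j\quad\text{for all }j\in V.
$$

Then $\mathsf{dual}(\tau')\le(1+\varepsilon)\,\mathsf{dual}(\tau)$ for every matroid. The same holds if the bases in (1) are replaced by any family of feasible sets.

**Illustrative Example.** Sampling from $\tau$ is not enough. Let $f(S)=|S|$, and let $\tau$ be uniform on the $n$ sets $V-j$. Then every $\beta_j$ equals $1/n$, while any distribution on $m$ of these sets has some $\beta'_j\ge1/m$. On the other hand, adding the missing element to a sampled set removes its large marginal, and raises its value only from $n-1$ to $n$. We show that such a repair is always affordable.

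### 3.1 Sample-and-Repair Algorithm

Let $q:=\varepsilon/4$ and $m:=\lceil12\varepsilon^{-2}\ln(8n/\varepsilon)\rceil$. Run the following steps $m$ times independently, and let $\tau'$ be the empirical distribution of the outputs.

1. Draw $S\sim\tau$.
2. Independently draw an integer $b\ge1$ with $\Pr[b=i]=q(1-q)^{i-1}$.
3. Set $S^+:=S$. While some $j$ has $f_{S^+}(j)>2b\beta_j$, add the first such $j$ to $S^+$, in a fixed order of $V$.
4. Output $S^+$.

Write $J_b(S)$ for the set of elements added in Step 3. Adding up their marginals gives

$$
f_S(J_b(S))\ge2b\cdot\beta(J_b(S)). \tag{4}
$$

### 3.2 Analysis

The following inequality bounds the repair cost summed over all thresholds.

**Lemma 4.** For any maps $J_1,\dots,J_r:2^V\to2^V$,

$$
\sum_{b=1}^r\ \mathop{\mathbf E}_{S\sim\tau}\Big[f_S(J_b(S))-b\cdot\beta(J_b(S))\Big]\le\gamma .
$$

*Proof.* Draw $S_1,\dots,S_r$ independently from $\tau$. Put $T_b:=J_b(S_b)$ and $K_b:=T_{b+1}\cup\dots\cup T_r$, so that $K_r=\emptyset$. We estimate $\mathbf E[f(K_0)]$ from both sides.

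By submodularity and monotonicity,

$$
f(K_{b-1})-f(K_b)\ \ge\ f(S_b\cup K_b\cup T_b)-f(S_b\cup K_b)\ \ge\ f_{S_b}(T_b)-f_{S_b}(K_b).
$$

The set $K_b$ is independent of $S_b$, so Claim 1 gives $\mathbf E[f_{S_b}(K_b)]\le\sum_{a>b}\mathbf E[\beta(T_a)]$. Summing over $b$,

$$
\mathbf E[f(K_0)]\ge\sum_{b=1}^r\mathbf E\big[f_{S_b}(T_b)-(b-1)\beta(T_b)\big].
$$

Claim 1 also gives $\mathbf E[f(K_0)]\le\gamma+\sum_b\mathbf E[\beta(T_b)]$. Comparing the two bounds proves the lemma. ∎

> **Theorem 3.** Every $\tau$ has an $\varepsilon$-replacement supported on at most $\lceil12\varepsilon^{-2}\ln(8n/\varepsilon)\rceil$ sets. The algorithm above returns one with probability at least $\varepsilon/8$.

*Proof.* Lemma 4 and (4) give $\sum_{i\ge1}\mathbf E[f_S(J_i(S))]\le2\gamma$. Since $\Pr[b=i]\le q$ for every $i$,

$$
\mathbf E[f(S^+)]\le\gamma+2q\gamma=(1+\varepsilon/2)\gamma .
$$

By Markov's inequality, $\gamma'>(1+\varepsilon)\gamma$ has probability at most $\frac{1+\varepsilon/2}{1+\varepsilon}\le1-\varepsilon/4$. (If $\gamma=0$, then $\gamma'=0$ almost surely.)

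Now fix $j$. If $\beta_j=0$, then $\beta'_j=0$ by submodularity. Otherwise let $X:=f_S(j)/\beta_j$ and $Y:=f_{S^+}(j)/\beta_j$. The variable $X$ has mean $1$ and is independent of $b$. By submodularity and the stopping rule, $Y\le\min(X,2b)$.

Put $\lambda:=q/2=\varepsilon/8$. For $h\ge0$,

$$
\Pr[2b>h]=(1-q)^{\lfloor h/2\rfloor}\le\frac{e^{-\lambda h}}{1-q}.
$$

This tail cancels the growth of the exponential in the moment generating function:

$$
\mathbf E[e^{\lambda Y}]\le1+\int_0^\infty\lambda e^{\lambda h}\Pr[X>h]\Pr[2b>h]\,dh\le1+\frac\lambda{1-q}\le e^{\lambda(1+\varepsilon/3)}.
$$

The ratio $\beta'_j/\beta_j$ is the average of $m$ independent copies of $Y$. Hence

$$
\Pr[\beta'_j>(1+\varepsilon)\beta_j]\le e^{-2m\lambda\varepsilon/3}=e^{-m\varepsilon^2/12}\le\frac\varepsilon{8n}.
$$

By a union bound, the algorithm fails with probability at most $1-\varepsilon/4+\varepsilon/8$. ∎

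If $\tau$ is listed explicitly, success can be checked exactly, so repetition finds a replacement in expected polynomial time.

Applying Theorem 3 to an optimal dual shows that $O(\varepsilon^{-2}\log(n/\varepsilon))$ sets always certify $1-1/e-\varepsilon$. Any instance that needs $2^{\Omega(1/\varepsilon)}$ sets must therefore have $n$ doubly exponential in $1/\varepsilon$. The instances of Theorem 1 with $k=O(1+\ln m)$ have this size.

### 3.3 A Matching Lower Bound

The rate in Theorem 3 cannot be improved, even if we only want to preserve the objective value under a cardinality constraint.

> **Theorem 4.** There is a constant $c'>0$ with the following property. For all large $n$ and all integers $m$ with $\ln n\le m\le n^{1/3}$, there is a $2$-MSM instance on $n$ elements in which every $\tau$ supported on at most $m$ sets satisfies
>
> $$\mathsf{dual}(\tau)\ge\Big(1+c'\sqrt{\tfrac{\ln n}m}\Big)\cdot\mathsf{lp}.$$

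In particular, for small $\varepsilon\ge n^{-1/7}$, coming within a factor $1+\varepsilon$ of $\mathsf{lp}$ can take $\Omega(\varepsilon^{-2}\log n)$ sets.

*Proof.* Let $r:=\lfloor(\ln n)/5\rfloor$ and $\eta:=\sqrt{r/(32m)}\le1$. Let $M$ be a symmetric $n\times n$ matrix with zero diagonal and independent uniform signs above the diagonal. We claim that with positive probability both of the following hold.

- (i) Every column of $M$ has average at most $2\sqrt{(\ln n)/n}$.
- (ii) For every probability vector $\pi$ with at most $m$ non-zero entries, at least $\sqrt n/4$ columns $j$ satisfy $\sum_s\pi_sM_{sj}\ge\eta$.

By Hoeffding's inequality, (i) fails with probability at most $1/n$.

For (ii), first fix $\pi$ and an $m$-element set $X$ containing its support. Split $X$ into $r$ blocks of size at most $2m/r$, and fix $j\notin X$. For a block $Q$, the sum $W:=\sum_{s\in Q}\pi_sM_{sj}$ is symmetric and satisfies $\mathbf E[W^4]\le3\,\mathbf E[W^2]^2$. By the Paley–Zygmund and Cauchy–Schwarz inequalities, with probability at least $3/32$,

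$$
W\ge\frac12\Big(\sum_{s\in Q}\pi_s^2\Big)^{1/2}\ge2\eta\sum_{s\in Q}\pi_s .
$$

So $\sum_s\pi_sM_{sj}\ge2\eta$ with probability at least $(3/32)^r\ge n^{-1/2}$. These events are independent over $j\notin X$. By the Chernoff bound, at least $\sqrt n/4$ of them occur, except with probability $e^{-\sqrt n/16}$.

At most $(n+1)^{2m}=e^{o(\sqrt n)}$ of the vectors $\pi$ have all entries equal to multiples of $1/n$, and we take a union bound over these. Every other $\pi$ is within $\ell_1$-distance $m/n\le\eta$ of one of them. So (ii) fails with probability $o(1)$, which proves the claim.

Fix a matrix satisfying (i) and (ii), and define $f$ on $V=[n]$ by the second row of the table below. In the last two rows, $j$ and $j'$ are distinct elements outside $S$.

| $S$ | $\emptyset$ | $\{s\}$ | $\{s,s'\}$ | size $3$ | size $\ge4$ |
|---|---|---|---|---|---|
| $f(S)$ | $0$ | $16$ | $23+M_{ss'}$ | $28$ | $32$ |
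| $f_S(j)$ | $16$ | $7+M_{sj}$ | $5-M_{ss'}$ | $4$ | $0$ |
| $f(S)+f_S(j)+f_S(j')$ | $32$ | $30+M_{sj}+M_{sj'}$ | $33-M_{ss'}$ | $36$ | $32$ |

The marginals are non-negative and do not increase from left to right, so $f$ is monotone and submodular. By (i), the uniform distribution on singletons shows that $\mathsf{lp}\le30+4\sqrt{(\ln n)/n}=30+o(\eta)$.

Now let $\tau$ have at most $m$ sets. Let $\pi$ be its conditional distribution on singletons, or any point mass if it has no singletons. Since $\sqrt n/4\ge3m+2$, property (ii) provides two columns $j,j'$ that avoid all support sets of size at most $3$.

For this pair, the last row of the table averages to at least $30+2\eta$ over the singletons, and it is at least $32$ on every other support set. Hence $\mathsf{dual}(\tau)\ge30+2\eta$. As $\eta=\Theta(\sqrt{(\ln n)/m})$, the theorem follows. ∎

### 3.4 Coverage Functions

Suppose each $j\in V$ corresponds to a set $C_j$ of points, each point $x$ has a weight $w_x\ge0$, and $f(S)$ is the weight of $\bigcup_{j\in S}C_j$. Here we can charge the repair cost to the sampling errors at individual points, which removes the dependence on $n$.

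> **Theorem 5.** If $f$ is a coverage function, then every $\tau$ has an $\varepsilon$-replacement supported on at most $\lceil2/\varepsilon^3\rceil$ sets.

*Proof.* Let $q_x$ be the probability that $S\sim\tau$ leaves $x$ uncovered. Then $\gamma=\sum_xw_x(1-q_x)$ and $\beta_j=\sum_{x\in C_j}w_xq_x$.

Draw $m:=\lceil2/\varepsilon^3\rceil$ sets independently from $\tau$. We will enlarge them, and primes denote the parameters of their current empirical distribution. Consider the potential

$$
D:=\sum_xw_x\big(q'_x-(1+\varepsilon/2)q_x\big)_+ .
$$

Points with $q_x=0$ contribute nothing. For the others, apply $(a-b)_+\le a^2/(4b)$ with $a=q'_x-q_x$ and $b=\varepsilon q_x/2$. Initially $\mathbf E[a^2]=q_x(1-q_x)/m$, and so initially

$$
\mathbf E[D]\le\sum_x\frac{w_x(1-q_x)}{2\varepsilon m}=\frac\gamma{2\varepsilon m}.
$$

While some $j$ has $\beta'_j>(1+\varepsilon)\beta_j$, add $j$ to all $m$ sets. Each element is added at most once. Such a step raises $\gamma'$ by the current value of $\beta'_j$. It also sets $q'_x=0$ for all $x\in C_j$, so it lowers $D$ by at least

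$$
\beta'_j-(1+\varepsilon/2)\beta_j\ge\frac{\varepsilon/2}{1+\varepsilon}\,\beta'_j\ge\frac\varepsilon4\,\beta'_j .
$$

Thus the total increase of $\gamma'$ is at most $4/\varepsilon$ times the initial potential. At the end, all the conditions on the $\beta'_j$ hold, and

$$
\mathbf E[\gamma']\le\gamma+\frac{2\gamma}{\varepsilon^2m}\le(1+\varepsilon)\gamma .
$$

Some outcome is therefore an $\varepsilon$-replacement. ∎

## 4 Conclusion

Cardinality and matroid constraints have the same optimal approximation factor, but their dual certificates have very different sizes. To certify $1-1/e-\varepsilon$, one set suffices under a cardinality constraint, and $O(\varepsilon^{-3})$ sets suffice for a coverage function under a matroid constraint. A general monotone submodular function under a matroid constraint can require $2^{\Theta(1/\varepsilon)}$ sets, and as many chains. An optimal primal-dual algorithm for matroid-MSM based on this LP must therefore spread its dual over many incomparable sets. By Theorem 3, logarithmically many in $n$ suffice for any fixed accuracy, and it would be interesting to find an algorithm that maintains such a dual directly.
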